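# The Cube-Root Price of Streaming: Tight Dimension-Free Aggregation Budgets for Convex Federated Learning with a Loss Target

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to constant factors, how many global aggregations are needed to keep a federated model within $\varepsilon$ of a target training loss while data stream to the devices in an arbitrary way. The losses are convex and Lipschitz, the model domain is bounded, and devices keep their samples and report their scalar loss every epoch. Suppose the dataset grows by a constant factor and one unknown model meets the targets throughout. Then the optimal number of aggregations is $\Theta(\varepsilon^{-5/6})$ for smooth losses and $\Theta(\varepsilon^{-4/3})$ for non-smooth losses, a factor $\varepsilon^{-1/3}$ more than on static data. The deployed model must change $\Theta(\varepsilon^{-2/3})$ times. We also give the bounds for longer streams, for drifting models, and for data that can be fitted exactly. One deterministic controller attains all of them. If accuracy is instead measured against the unknown optimal loss, periodic retraining uses the optimal order of aggregations, even when one model is good throughout. The lower bounds hold in high dimension and in stated parameter ranges, for randomized protocols with arbitrary messages and local gradient and proximal queries.**

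***Index Terms*—Federated Learning, Streaming Data, Budget, Acceleration, Lower Bounds.**

## I. Introduction

In federated learning, devices keep their data and a server combines what they compute from it [2]. When the server is a rented edge, every global aggregation costs money and time. Jin *et al.* [1] study this setting for data that arrive as streams. They aggregate once per epoch until the budget runs out, and tune the local work to a sufficient condition for reaching a desired loss.

Their formulation raises a more basic question: *how many aggregations must the budget pay for, if the model is to stay at the desired loss while the data keep arriving?* Three obstacles stand in the way of an answer.

First, a small batch can spoil a good model. A fraction of new data of order $\varepsilon$ can move the loss by $\varepsilon$. Retraining each time is expensive, and wasteful when some single model would have served the whole stream.

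Second, acceleration is tied to a fixed objective. Accelerated methods owe their speed to a long run of gradients of one function. On a stream, a good model is needed at the end of every epoch, and the function then changes.

Third, the controller does not know how long the stream will be or how far a good model has to drift. It cannot tell in advance whether old progress is worth keeping.

Earlier results do not settle the question. Tight communication bounds concern a fixed objective [4]–[7]. Work on federated streams analyzes particular schedules and triggers [1], [10]–[12]. Mistake-driven and optimistic methods [13]–[16] tolerate a changing objective, but give unaccelerated rates.

We first model the problem with no statistical assumption on the data or on their arrival. A stream has two parameters: the number $V$ of retrainings that a periodic policy would make, and the number $S$ of models that a clairvoyant controller would need.

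We then design a controller that keeps two points. A cautious *center* moves only when an observed failure shows it where to go. The deployed model is an accelerated proximal step from the center. Each failure either proves that much new data has arrived or moves the center substantially toward every model that meets the target.

Further, we prove that the controller is optimal. If static training costs $\sqrt\kappa$ aggregations, then a stream with $S=1$ costs $\Theta(V^{1/3}\sqrt\kappa+V^{2/3})$. The lower bound holds in a high-dimensional oracle model, for the parameter ranges in Theorem 2.

Finally, we show that the target itself is valuable information. Without it, the cost rises to $\Theta(V\sqrt\kappa)$, although the number of model changes keeps the same order. Table I lists the resulting exponents. The paper is theoretical and reports no experiments.

**TABLE I: Optimal Orders as $\varepsilon\to0$** (unit constants, constant-factor data growth, $S=1$, high dimension)

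| Requirement | Losses | Model changes | Aggregations |
|---|---|---|---|
| Static data (known) | smooth | $1$ | $\varepsilon^{-1/2}$ |
| | non-smooth | $1$ | $\varepsilon^{-1}$ |
| Loss target (Theorems 1, 2) | smooth | $\varepsilon^{-2/3}$ | $\varepsilon^{-5/6}$ |
| | non-smooth | $\varepsilon^{-2/3}$ | $\varepsilon^{-4/3}$ |
| Non-negative losses, target $0$ (Theorem 3) | smooth | $\varepsilon^{-1/2}$ | $\varepsilon^{-3/4}$ |
| | non-smooth | $\varepsilon^{-2/3}$ | $\varepsilon^{-4/3}$ |
| Unknown optimal loss (Theorem 4) | smooth | $\varepsilon^{-2/3}$ | $\varepsilon^{-3/2}$ |
| | non-smooth | $\varepsilon^{-2/3}$ | $\varepsilon^{-2}$ |

## II. Motivation, Modeling, and Formulation

### A. Background and Motivation

**Retraining on Demand:** A natural policy retrains to optimality whenever the deployed model misses its target. Take the domain $[-1/2,1/2]$ and the target $0$, and let the average loss alternate between $4\varepsilon w$ and $-4\varepsilon w$. Each flip needs only an $O(\varepsilon)$ fraction of new data. The model $w=0$ always meets the target. The policy, however, jumps between the endpoints and retrains $\Theta(1/\varepsilon)$ times while the dataset doubles.

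**Small Corrections on Demand:** Another policy makes one Polyak step [13] per failure. If a fixed model meets all targets, it makes $O(\varepsilon^{-2})$ steps in total. For smooth losses, the regret bounds of optimistic gradient steps [15], [16] improve this to $O(\varepsilon^{-1})$. Table I shows that both figures can be beaten.

### B. System Settings and Models

**Streaming Data:** There are $N$ devices and epochs $t=1,\dots,T$. Models lie in a known closed convex set $\mathcal W\subset\mathbb R^d$ of Euclidean diameter at most $D$. Any number of samples may reach any device in any epoch.

A sample is a convex, $G$-Lipschitz loss on $\mathbb R^d$ with an $H$-Lipschitz gradient. The value $H=\infty$ means that no smoothness is assumed. Let $n_t\ge1$ be the total number of samples received through epoch $t$, and let $F_t$ be their average.

**Local Computation:** A device keeps its samples and accesses them by queries. A query names a point $x\in\mathcal W$ and a non-negative combination $f$ of the device's samples. It returns $f(x)$, a subgradient at $x$, and the proximal point $\arg\min_{x'\in\mathbb R^d}\{f(x')+\frac12\|x'-x\|^2\}$. Queries are not charged to the budget.

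**Aggregations and Releases:** In an *aggregation*, all devices send messages to an edge, which broadcasts a reply and may replace the deployed model. An epoch may contain any number of aggregations, including none. Let $w_t\in\mathcal W$ be the model deployed at the end of epoch $t$, with $w_0$ chosen before any data arrive. An epoch with $w_t\ne w_{t-1}$ is a *release*.

**Control Flow:** After the arrivals of epoch $t$, all parties learn $n_t$, the loss $F_t(w_{t-1})$, and a target $\theta_t$. This takes two scalars from each device. As in [1], such control traffic is not charged.

### C. Problem Formulation and Algorithmic Challenges

**Control Problem $\mathbb P$:** Minimize the total number $\tau$ of aggregations subject to
$$F_t(w_t)\le\theta_t+\varepsilon,\qquad\forall t\le T.\tag{1}$$
We also count the number $R$ of releases. If the rent per aggregation lies in $[r_{min},r_{max}]$, the budget spent lies between $r_{min}\tau$ and $r_{max}\tau$. Our controller works with any rule for choosing the edge, including the bandit rule of [1].

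**Algorithmic Goal:** A stream is *$(S,\Lambda)$-admissible* if $\ln(n_T/n_1)\le\Lambda$ and there are comparators $u_t\in\mathcal W$ with
$$F_t(u_t)\le\theta_t\quad\forall t,\qquad 1+\frac1D\sum_{t<T}\|u_{t+1}-u_t\|\le S.\tag{2}$$
In particular, (2) holds if a clairvoyant controller can meet the targets with $S$ successive models. We seek the smallest worst-case values of $\tau$ and $R$ over admissible streams. Table II defines the quantities in which we express them.

**TABLE II: Derived Quantities**

| Symbol | Meaning |
|---|---|
| $h=\min\{H,G^2/\varepsilon\}$ | Effective smoothness |
| $\kappa=hD^2/\varepsilon$ | Static training takes $O(1+\sqrt\kappa)$ aggregations |
| $V=GD\Lambda/\varepsilon$ | Periodic retraining trains $O(1+V)$ times |
| $K=S+S^{1/3}V^{2/3}$ | Order of the number of releases of our controller |

**Algorithmic Challenges:** The controller knows none of $S$, $\Lambda$, and $T$. It must be cautious enough to keep its progress when the data change, yet take steps long enough to benefit from acceleration.

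## III. Online Algorithm Design

### A. Problem Decomposition

We first smooth the losses. If $H\le G^2/\varepsilon$, put $\tilde f=f$ for each sample $f$. Otherwise use the Moreau envelope $\tilde f(x)=\min_{x'}\{f(x')+\frac h2\|x'-x\|^2\}$, which a device computes from the proximal point.

In both cases $\tilde f$ is convex, $G$-Lipschitz, and $h$-smooth, and it is non-negative if $f$ is. The average $\tilde F_t$ satisfies
$$F_t-\varepsilon/2\le\tilde F_t\le F_t.\tag{3}$$
We regard a proximal query as also returning the optimal value of its subproblem, so $\tilde f(x)$ is available too.

The controller keeps a center $c$, a candidate model $y$, an auxiliary point $z$, and the epoch $s$ in which $y$ was computed. It also keeps an integer scale $k$, which sets the step size
$$A_k=\frac{D^2}{k\varepsilon}.$$
Algorithm 2 computes a candidate from the center. Algorithm 3 moves the center when a candidate fails.

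**Algorithm 1: Online Controller**

1. Choose $c\in\mathcal W$. Set $k=s=1$ and both counters of Algorithm 3 to zero. When the first data arrive, set $(y,z)=\mathrm{Solve}(\tilde F_1,c,A_1)$.
2. In epoch $t>1$, keep $w_t=w_{t-1}$ if this satisfies (1). Otherwise, and also in epoch 1, run Lines 3 and 4.
3. While $F_t(y)>\theta_t+\varepsilon$ and this loop has used at most $1+\sqrt\kappa$ aggregations in the current epoch:
   - call Algorithm 3;
   - set $s=t$ and $(y,z)=\mathrm{Solve}(\tilde F_t,c,A_k)$.
4. If $F_t(y)\le\theta_t+\varepsilon$, deploy $y$. Otherwise deploy the first output of $\mathrm{Solve}(\tilde F_t,c,2D^2/\varepsilon)$, leaving $y$ and $z$ unchanged.

We call the second case of Line 4 a *fallback*. Its only purpose is to limit the peak load of an epoch.

### B. Control of Model Updates

Algorithm 2 is the accelerated method of Nesterov and Tseng [3], [18], applied with an added proximal term. We write $\Pi$ for the projection onto $\mathcal W$.

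**Algorithm 2: $\mathrm{Solve}(f,c,A)$**

1. Set $\rho=1+\lfloor2\sqrt{hA}\rfloor$, $\;a_i=\frac{2Ai}{\rho(\rho+1)}$, $\;b_i=\sum_{l\le i}a_l$, and $y_0=z_0=c$.
2. For $i=1,\dots,\rho$, compute the following, obtaining $\nabla f(x_i)$ by one aggregation:
$$x_i=\frac{b_{i-1}y_{i-1}+a_iz_{i-1}}{b_i},\qquad z_i=\Pi\Big(c-\frac{\sum_{l\le i}a_l\nabla f(x_l)}{1+b_i/A}\Big),\qquad y_i=\frac{b_{i-1}y_{i-1}+a_iz_i}{b_i}.$$
3. Return $(y_\rho,z_\rho)$.

**Lemma 1.** *If $f$ is convex and $h$-smooth, the output $(y,z)$ satisfies, for all $u\in\mathcal W$,*
$$A\big(f(y)-f(u)\big)\le\|u-c\|^2-\|u-z\|^2-\tfrac12\|y-c\|^2.\tag{4}$$

*Proof.* See Appendix A. □

The right side of (4) is affine in $u$. Its last term absorbs the effect of data that arrive later.

### C. Control of the Center

Suppose the candidate $y$, computed in epoch $s$, fails in epoch $t\ge s$. Let $\alpha=1-n_s/n_t$, and let $\tilde F_{new}$ be the average of the smoothed samples received after epoch $s$. With $A=A_k$, define
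$$g=A\alpha\nabla\tilde F_{new}(y),\qquad e=\tilde F_t(y)-\theta_t,$$
$$\ell(u)=(1-\alpha)\Big(\|u-c\|^2-\|u-z\|^2-\tfrac12\|y-c\|^2\Big)+\langle g,y-u\rangle,$$
where $g=0$ if $\alpha=0$. The set $\mathcal H=\{u:\ell(u)\ge Ae\}$ is the *cut*. It is *deep* if $\mathrm{dist}(c,\mathcal H)^2\ge D^2/(32k)$, and *shallow* otherwise.

**Algorithm 3: Center Update**

1. Compute the cut by one aggregation. Increase the counter of deep cuts or of shallow cuts accordingly.
2. Project $c$ onto $\mathcal H$ and then onto $\mathcal W$.
3. If the shallow counter reaches $k$, double $k$ and clear both counters.
4. If the deep counter reaches $96k$, set $k=1$ and clear both counters.

Many shallow cuts show that the data are growing quickly, so the step size is halved. Many deep cuts show that the comparator has moved, so the controller starts again with long steps.

## IV. Theoretical Analysis

We first analyze a single cut, then describe the hard streams, and then state the theorems.

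**Assumption 1:** The losses and the domain are as in Section II-B, and the stream is $(S,\Lambda)$-admissible.

**Assumption 2 (lower bounds only):** There are $N\ge2$ devices, and $\mathcal W$ is the ball of diameter $D$ about the origin. A protocol may be randomized, know all parameters, and send arbitrary messages in an aggregation. It makes at most $Q$ queries and at most $Q$ aggregations, where $Q$ is arbitrary. The dimension is at least a fixed polynomial in $V$ and $GD/\varepsilon$, multiplied by $\ln(2Q)$.

A protocol is *valid* for a class of streams if, on each stream and in each epoch, it meets the accuracy requirement with probability at least $2/3$.

**Lemma 2.** *Every cut made in epoch $t$ contains $u_t$. The cut is deep if either*

*(a) $\alpha\le\varepsilon\sqrt k/(4GD)$, or*

*(b) the losses are non-negative, $\theta_t=0$, and $\alpha\le\min\{k/(16\kappa),\,1/2\}$.*

*Proof.* See Appendix B, using Lemma 1. □

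**Hard Streams:** Given integers $k,T\ge1$, put
$$r=\frac D{\sqrt{8k}},\qquad L_0=\frac{\sqrt{\kappa/k}}{400},\qquad L=\max\{1,\lfloor L_0\rfloor\},\qquad\zeta=\frac r{24L^{3/2}}.$$
Draw uniformly random orthonormal vectors $v_{t,l}$ for $1\le t\le T$ and $0\le l\le L$. Write $x_{t,l}=\langle v_{t,l},x\rangle$. *Block* $t$ consists of these numbered constraints:

| Number | Constraint |
|---|---|
| $0$ | $x_{t,0}\le r$ |
| $1$ | $x_{t,0}/\sqrt L-x_{t,1}\le2\zeta$ |
| $l=2,\dots,L$ | $x_{t,l-1}-x_{t,l}\le2\zeta$ |
| $L+1$, present only if the block is *anchored* | $x_{t,L}\le\zeta$ |

Let $C_1$ be the set defined by the odd-numbered constraints of all blocks, and $C_2$ the set defined by the even-numbered ones. Let
$$\phi(\sigma)=\max_{0\le p\le G/2}\Big\{p\sigma-\frac{p^2}{2h}\Big\},\qquad\Phi(x)=\frac12\sum_{i=1}^2\phi(\mathrm{dist}(x,C_i)),$$
with $\phi=0$ if $h=0$. For closed convex $C$ and $h>0$, the function $\phi(\mathrm{dist}(\cdot,C))$ is a Moreau envelope of $\frac G2\mathrm{dist}(\cdot,C)$. It is therefore convex, $G/2$-Lipschitz, and $h$-smooth.

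In a *chain stream*, devices 1 and 2 receive equal numbers of samples and the other devices receive none. Each sample of device $i$ in epoch $t$ is a fixed positive multiple of $\phi(\mathrm{dist}(x,C_i))$ plus a fixed differentiable convex function of $x_{1,0},\dots,x_{t,0}$. The sample counts and targets are fixed in advance.

**Lemma 3.** *For all $x$ and $t$, we have $\Phi(x)\ge\phi\big([x_{t,0}-r]^+/2\big)$. If $x_{t,L}\le\zeta$ or block $t$ is anchored, then*
$$\Phi(x)\ge\phi\Big(\frac{[x_{t,0}-r/8]^+}{4L}\Big).$$

*Proof.* See Appendix C. □

**Lemma 4.** *Run a protocol as in Assumption 2 on a chain stream. Let $M=T(L+1)$ and $d\ge M+\frac{D^2}{2\zeta^2}\ln(1200\,TMQ^2)$. Let $E_t$ be the event that epoch $t$ contains fewer than $L$ aggregations.*

*(a) With probability at least $0.99$, for all $t$ we have $|\langle v_{t,0},w_{t-1}\rangle|<\zeta$, and $E_t$ implies $|\langle v_{t,L},w_t\rangle|<\zeta$.*

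*(b) Anchoring block $t$ changes $\Pr(E_t)$ by at most $0.02$.*

*Proof.* See Appendix D. □

All constants hidden in the following theorems are absolute.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies (1) with*
$$R=O(K),\qquad\tau=O\big(K+\sqrt{\kappa SK}\big).$$
*No epoch contains more than $O(1+\sqrt\kappa)$ aggregations, and each message consists of $O(d)$ numbers.*

*Proof.* See Appendix E, using Lemmas 1 and 2. □

**Theorem 2.** *Let $S$ be an integer with $1\le S\le V/400$, and let $\Lambda\le(GD/(400\varepsilon))^2$. Under Assumption 2, every protocol that is valid for $(S,\Lambda)$-admissible streams has, in the worst case,*
$$E[R]=\Omega(K),\qquad E[\tau]=\Omega\big(K+\sqrt{\kappa SK}\big).$$
*This holds even when the target is the same in all epochs.*

*Proof.* See Appendix F, using Lemmas 3 and 4. □

The condition on $\Lambda$ excludes only streams that grow by a factor exponential in $(GD/\varepsilon)^2$. Once $S$ is of order $V$, the lower bounds equal the cost of periodic retraining.

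The exponents have a simple origin. For $S=1$, scale $k$ permits $O(k)$ deep cuts and $O(V/\sqrt k)$ shallow ones, which balance at $k=V^{2/3}$. Each cut costs about $1+\sqrt{\kappa/k}$ aggregations. A stream can thus force one problem of radius $D$ to be solved as $k$ successive problems of radius $D/\sqrt k$, and acceleration works only within each of them.

**Theorem 3.** *Restrict attention to streams with non-negative losses and $\theta_t=0$, in which some model in $\mathcal W$ has zero loss on every sample. Let $1\le\Lambda\le\kappa/400^2$ and $K_0=\min\{V^{2/3},\sqrt{\kappa\Lambda}\}$. Then Algorithm 1 achieves*
$$R=O(K_0),\qquad\tau=O\big(\sqrt{\kappa K_0}\big).$$
*Under Assumption 2, both orders are necessary in expectation for every protocol that is valid for this class.*

*Proof.* See Appendix G. □

Finally, let $\mathbb P'$ be the problem in which no target is announced and (1) is replaced by
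$$F_t(w_t)\le\min_{\mathcal W}F_t+2\varepsilon.$$
For $\mathbb P'$, admissibility refers to (2) with $\theta_t=\min_{\mathcal W}F_t+\varepsilon$.

**Theorem 4.** *Under Assumption 1, a deterministic protocol solves $\mathbb P'$ with $R=O(K)$ and $\tau=O((1+V)(1+\sqrt\kappa))$. Under Assumption 2 and the parameter conditions of Theorem 2, every valid protocol has, in the worst case:*

*(a) $E[\tau]=\Omega(V\sqrt\kappa)$ if $\sqrt\kappa\ge400$, even for $S=1$;*

*(b) $E[R]=\Omega(K)$ if $\sqrt\kappa\ge400\,(V/(400S))^{1/3}$.*

*Proof.* See Appendix H. □

Both conditions on $\kappa$ hold automatically for $H=\infty$. By Theorems 1 and 4, announcing the optimal loss in each epoch saves a factor $V^{2/3}$ of the aggregations when $S=1$ and $\kappa\ge V^{2/3}$. Without that number, most of the budget goes to checking that the deployed model is still good.

## V. Related Works

We group earlier work into two categories.

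**Federated and Streaming Learning:** For a fixed objective, tight or nearly tight communication and oracle bounds appear in [4]–[7]. The methods of [8], [9] maintain a model on a growing dataset and count sample gradients on one machine. For federated streams, [1] and [11] control resources against bounds on the learning error. Abrar *et al.* [10] bound the tracking error for strongly convex losses with a limited number of iterations per arrival. Dynamic averaging [12] communicates when local models diverge.

These works do not determine the total number of aggregations that an arbitrary stream requires. Our lower bound borrows the chain that alternates between two machines from [4], and the random rotation with a dead zone from [5], [6]. The additional ingredient is the weak first link $x_{t,0}/\sqrt L$. It lets a small batch of new data unlock a long chain that was present but undetectable until then.

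**Online Optimization with Few Changes:** Updating only after a failure goes back to mistake-bound learning [14], and projecting onto a cut defined by a target value goes back to Polyak [13]. Cuts built from inexact proximal points are due to Solodov and Svaiter [17]. Deploying a look-ahead point while updating a separate center is the device of optimistic online learning [15], [16]. Few changes, or little movement, are also the aim of online tracking [19], consistent clustering [20], and the chasing of convex bodies [21], [22].

Our controller combines these algorithmic ideas with an accelerated certificate that survives the arrival of data. To our knowledge, the resulting rates and their matching lower bounds are new.

## VI. Conclusion

For convex Lipschitz losses in high dimension, we have determined the aggregation budget needed to hold a federated model at a target loss on an arbitrary stream. When one model fits the stream and $\kappa\ge V^{2/3}$, this budget exceeds the static one by the cube root of the number of periodic retrainings. When the optimal loss is unknown, periodic retraining cannot be improved in its order of aggregations.

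The results concern training loss, leave local computation uncharged, and use an oracle model for the lower bounds. The optimal budget in fixed dimension, and for devices that must discard samples, remains open.

## Appendix

### A. Proof of Lemma 1

Let $\omega(x)=\|x-c\|^2/(2A)$ and $\lambda_i(x)=f(x_i)+\langle\nabla f(x_i),x-x_i\rangle+\omega(x)$. Then $\lambda_i$ is convex and $\lambda_i\le f+\omega$. Define
$$\psi_i(x)=\tfrac12\|x-c\|^2+\sum_{l\le i}a_l\lambda_l(x).$$
This function is $(1+b_i/A)$-strongly convex, and $z_i$ minimizes it over $\mathcal W$. Since $\rho^2\ge4hA$, we have $ha_i^2\le b_i$.

We claim that $\psi_i(z_i)\ge b_i(f+\omega)(y_i)$. This is clear for $i=0$. For the inductive step,
$$\begin{aligned}\psi_i(z_i)&\ge\psi_{i-1}(z_{i-1})+\tfrac12\|z_i-z_{i-1}\|^2+a_i\lambda_i(z_i)\\&\ge b_{i-1}\lambda_i(y_{i-1})+a_i\lambda_i(z_i)+\tfrac12\|z_i-z_{i-1}\|^2\\&\ge b_i\Big(\lambda_i(y_i)+\frac{b_i}{2a_i^2}\|y_i-x_i\|^2\Big)\ \ge\ b_i(f+\omega)(y_i).\end{aligned}$$
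The third inequality uses convexity and $y_i-x_i=(a_i/b_i)(z_i-z_{i-1})$. The last uses smoothness.

As $b_\rho=A$, strong convexity now gives
$$A(f+\omega)(y)+\|u-z\|^2\le\psi_\rho(u)\le\tfrac12\|u-c\|^2+A(f+\omega)(u),$$
which is (4). □

### B. Proof of Lemma 2

We have $\tilde F_t=(1-\alpha)\tilde F_s+\alpha\tilde F_{new}$. Lemma 1 for $\tilde F_s$ and the convexity of $\tilde F_{new}$ give $\ell(u)\ge A(\tilde F_t(y)-\tilde F_t(u))$ on $\mathcal W$. Since $\tilde F_t(u_t)\le\theta_t$, we get $u_t\in\mathcal H$. Also $e>\varepsilon/2$, by (3) and the failure of $y$.

Put $\chi=\langle g,y-c\rangle-\frac{1-\alpha}2\|y-c\|^2$, and note that $\chi\le\|g\|^2$ when $\alpha\le1/2$. We show that in both cases of the lemma,
$$\|g\|^2\le Ae/8,\qquad\chi\le Ae/2.\tag{5}$$

In case (a), let $\gamma=A\alpha G\ge\|g\|$. Then $\gamma^2\le A\varepsilon/16\le Ae/8$, which proves (5) for $\alpha\le1/2$. Taking $u=c$ in (4) and using the Lipschitz bound gives $\|y-c\|\le2AG$. So for $\alpha>1/2$ we have $\chi\le2AG\gamma\le4\gamma^2\le Ae/2$.

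In case (b), we use the inequality $\|\nabla f\|^2\le2hf$ for non-negative $h$-smooth functions on $\mathbb R^d$. Since $\alpha\tilde F_{new}(y)\le\tilde F_t(y)=e$ and $Ah=\kappa/k$, we obtain $\|g\|^2\le2A^2\alpha he\le Ae/8$. As $\alpha\le1/2$, (5) follows.

Now let $X=Ae/2+(1-\alpha)\|z-c\|^2$. By (5),
$$Ae-\ell(c)=Ae+(1-\alpha)\|z-c\|^2-\chi\ge X,$$
$$\|\nabla\ell\|^2=\|2(1-\alpha)(z-c)-g\|^2\le8(1-\alpha)\|z-c\|^2+2\|g\|^2\le8X.$$
Hence $\mathrm{dist}(c,\mathcal H)^2\ge X/8\ge A\varepsilon/32=D^2/(32k)$. □

### C. Proof of Lemma 3

Let $d_i=\mathrm{dist}(x,C_i)$. The function $\phi$ is convex and non-decreasing, so $\Phi(x)\ge\phi((d_1+d_2)/2)$. Constraint $0$ gives $d_2\ge[x_{t,0}-r]^+$, which proves the first claim.

The constraints of one device involve disjoint sets of coordinates, and their normals have squared length at most $2$. Let $\xi_l\ge0$ be the amount by which $x$ violates constraint $l$ of block $t$, with $\xi_{L+1}=0$ if the block is not anchored. Then
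$$(d_1+d_2)^2\ge d_1^2+d_2^2\ge\frac12\sum_{l=1}^{L+1}\xi_l^2\ge\frac1{4L}\Big(\sum_{l=1}^{L+1}\xi_l\Big)^2.$$
Under either hypothesis, the constraints telescope to
$$\sum_{l=1}^{L+1}\xi_l\ge\frac{x_{t,0}}{\sqrt L}-3\zeta L=\frac{x_{t,0}-r/8}{\sqrt L}.$$
Thus $d_1+d_2\ge[x_{t,0}-r/8]^+/(2L)$, which proves the second claim. □

### D. Proof of Lemma 4

Order the vectors $v_{t,l}$ lexicographically. *Period* $(t,q)$ is the part of epoch $t$ that follows exactly $q$ aggregations of that epoch. Let $l_i(q)$ be the element of $\{q,q+1\}$ with the parity of $i$.

**An Auxiliary Run:** Run the protocol with the same random seed and with two changes.

- In period $(t,q)$, answer the queries of device $i$ after deleting its constraints in blocks beyond $t$, and those in block $t$ numbered above $l_i(q)$.
- Compute the reported loss $F_t(w_{t-1})$ after deleting the constraints of blocks $t,\dots,T$.

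The limit $Q$ is enforced in this run as well.

By induction over periods, the following objects are determined by the seed and the indicated vectors. So is the event that their period is reached.

- The model $w_{t-1}$ depends only on the blocks before $t$.
- The model deployed in period $(t,q)$ depends only on the vectors up to $v_{t,\min\{q,L\}}$.
- The view of device $i$ in period $(t,q)$ depends only on the vectors up to $v_{t,\min\{l_i(q),L\}}$.

Indeed, aggregation $q$ can share only views from period $(t,q-1)$, and $l_i(q-1)\le q$.

Call the remaining vectors *hidden* for the query point or model $x$ in question, and set $x=0$ if it does not occur. Given the seed and the other vectors, each hidden $v$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. The spherical cap bound [23, Lemma 2.2] states that a coordinate of a uniform unit vector in $\mathbb R^n$ exceeds $\sigma$ with probability at most $e^{-n\sigma^2/2}$. Since $\|x\|\le D/2$,
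$$\Pr\big(|\langle v,x\rangle|\ge\zeta\big)\le2\exp\big(-2(d-M)\zeta^2/D^2\big).$$
There are at most $T(Q+1)(2Q+1)\le6TQ^2$ points $x$ and at most $M$ vectors $v$. So, with probability at least $0.99$, all these inner products are below $\zeta$ in absolute value.

**Agreement of the Runs:** On this event, consider a query of device $i$ at $x$ to a combination $f$. Let $f^\circ\le f$ be its version with the constraints deleted.

By parity, each deleted constraint involves only hidden vectors. It therefore holds on the open set $O$ where all hidden coordinates are below $\zeta$ in absolute value. The constraints of one device involve disjoint coordinates, so $f=f^\circ$ on $O$. As $x\in O$, the values and gradients at $x$ agree.

The function $f^\circ$ does not depend on the hidden coordinates, so its proximal point at $x$ also lies in $O$. Since $f\ge f^\circ$ with equality there, $f$ has the same proximal point and the same proximal value. The reported losses agree for the same reason as the values.

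By induction, the real run equals the auxiliary run on this event, which proves (a).

For (b), the auxiliary run does not use constraint $L+1$ of block $t$ before the $L$-th aggregation of epoch $t$ or the end of that epoch, whichever comes first. So anchoring block $t$ does not affect $E_t$ in the auxiliary run. Each of the two real runs differs from its auxiliary run with probability at most $0.01$. □

### E. Proof of Theorem 1

A candidate is deployed only if it satisfies (1). A fallback satisfies (1) by (3) and by (4) with $u=u_t$ and $A=2D^2/\varepsilon$.

A *stage* is the part of the execution between two clearings of the counters. A *phase* is a run of stages with $k=1,2,4,\dots$, ended by Line 4 of Algorithm 3 or by the end of the stream.

**Number of Phases:** By Lemma 2, a cut in epoch $t$ decreases $\|c-u_t\|^2$ by at least $\mathrm{dist}(c,\mathcal H)^2$. Replacing $u_t$ by $u_{t+1}$ increases this quantity by at most $2D\|u_{t+1}-u_t\|$. The quantity always lies in $[0,D^2]$.

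A stage with $96k$ deep cuts has total decrease at least $3D^2$, so the comparator travels at least $D$ during it. By (2), there are at most $S$ phases.

**Size of the Scales:** Let $k_j$ be the last scale of phase $j$. If $k_j\ge2$, the preceding stage had $k_j/2$ shallow cuts. By Lemma 2(a), each of them satisfies
$$\ln(n_t/n_s)\ge\alpha>\frac{\varepsilon\sqrt{k_j/2}}{4GD}.$$
The intervals $(s,t]$ of different cuts are disjoint, so $\sum_{j:k_j\ge2}(k_j/2)^{3/2}\le4V$. Hölder's inequality gives
$$\sum_jk_j\le S+2S^{1/3}(4V)^{2/3}=O(K),\qquad\sum_j\sqrt{k_j}=O\big(\sqrt{SK}\big).$$

**Cost:** A stage of scale $k$ computes at most $97k$ candidates. A candidate, together with its cut and its test, takes $O(1+\sqrt{\kappa/k})$ aggregations. Summing geometric series, phase $j$ has $O(k_j)$ candidates and uses $O(k_j+\sqrt{\kappa k_j})$ aggregations for them. These sum to the claimed orders.

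It remains to count fallbacks and epochs in which Line 3 is reached without a cut. A fallback occurs only after the loop has made a cut and used more than $1+\sqrt\kappa$ aggregations in that epoch. Its cost of $O(1+\sqrt\kappa)$ therefore changes the total by a constant factor.

If Line 3 is reached in an epoch $t>1$ and makes no cut, then the deployed model was a fallback, and $y$ replaces it. This costs $O(1)$ aggregations and happens at most once per fallback. Hence the number of releases is also $O(K)$.

The bound per epoch follows from the cap in Line 3. Each message consists of a constant number of vectors and scalars. □

### F. Proof of Theorem 2

**Sample Counts:** For any $\beta\in(0,1/4]$ we can choose even counts with $n_1\ge2/\beta$ and $\alpha_t:=1-n_{t-1}/n_t\in[\beta,2\beta]$. Then
$$\ln(n_T/n_1)\le4\beta T.\tag{6}$$

**The Stream:** Let
$$k=\Big\lfloor\Big(\frac V{400S}\Big)^{2/3}\Big\rfloor,\qquad T=Sk,\qquad m=\frac{4\varepsilon}r,\qquad\beta=\frac{4m}G\le\frac{46\,\varepsilon\sqrt k}{GD}.$$
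The hypotheses give $1\le\sqrt k\le GD/(400\varepsilon)$. Hence $\beta\le1/4$, and $4\beta T\le184\,Sk^{3/2}\varepsilon/(GD)\le\Lambda$.

No block is anchored. In epoch $t$, device $i$ receives copies of $\phi(\mathrm{dist}(x,C_i))+\langle g_t,x\rangle$, where
$$g_1=-mv_{1,0},\qquad g_t=-\frac m{\alpha_t}\big(v_{t,0}-(1-\alpha_t)v_{t-1,0}\big).$$
Since $\|g_t\|\le2m/\beta=G/2$, the samples are $G$-Lipschitz and $H$-smooth. By induction,
$$F_t(x)=\Phi(x)-m\,x_{t,0}.$$

Set $\theta_t=-4\varepsilon$, and define
$$U_t=r\,v_{t,0}+\frac r{\sqrt L}\sum_{l=1}^Lv_{t,l}.$$
Split the epochs into $S$ groups of $k$ consecutive epochs. In each group, take as comparator the sum of its vectors $U_t$. This sum has norm $r\sqrt{2k}=D/2$, lies in $C_1\cap C_2$, and has loss $-4\varepsilon$ throughout the group. So the stream is admissible.

**Two Inequalities:** Suppose $L_0\ge1$. Then $L\le\frac r{141}\sqrt{h/\varepsilon}$. Since $h\varepsilon\le G^2$, the value $p=4Lm$ satisfies $p\le G/2$ and $p^2/(2h)\le\varepsilon/2$, and so does $p=2m$. Using these two values in the definition of $\phi$, Lemma 3 gives
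$$F_t(x)\ge-\varepsilon\quad\text{if }x_{t,L}\le\zeta\text{ or block }t\text{ is anchored},\tag{7}$$
$$F_t(x)\ge-5\varepsilon\quad\text{for all }x.\tag{8}$$

**Counting:** Work on the event of Lemma 4(a). If epoch $t$ is not a release, then $F_t(w_t)\ge-m\zeta\ge-\varepsilon$. If $L_0\ge1$ and epoch $t$ has fewer than $L$ aggregations, then $F_t(w_t)\ge-\varepsilon$ by (7). If $L_0<1$, then $L=1$, and a release needs an aggregation.

So any epoch with $F_t(w_t)\le-2\varepsilon$ is a release and contains at least $L$ aggregations. Validity gives $F_t(w_t)\le-3\varepsilon$ with probability at least $2/3$. Averaging over the random vectors, $E[R]\ge T/2$ and $E[\tau]\ge TL/2$, and each bound is attained by some fixed choice of vectors.

Finally, $T=\Omega(K)$ and $TL=\Omega(T+\sqrt{\kappa ST})$. The dimension required by Lemma 4 has the form stated in Assumption 2. □

### G. Proof of Theorem 3

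**Upper Bound:** Here $S=1$, so there is one phase. Let $k_1$ be its last scale. Appendix E shows that $k_1=O(1+V^{2/3})$.

If $k_1\ge2$, put $k=k_1/2$. By Lemma 2(b), the $k$ shallow cuts at scale $k$ force $\Lambda\ge\min\{k^2/(16\kappa),k/2\}$. As $\Lambda\le\kappa$, this gives $k\le4\sqrt{\kappa\Lambda}$.

Thus $k_1=O(K_0)$. The cost computed in Appendix E and the inequalities $1\le K_0\le\kappa$ give the claim.

**Lower Bound:** Let
$$T=k=\Big\lfloor\min\Big\{\Big(\frac V{400}\Big)^{2/3},\frac{\sqrt{\kappa\Lambda}}{32}\Big\}\Big\rfloor,\qquad\beta=\frac{32\varepsilon}{\min\{hr^2,Gr\}}\le\max\Big\{\frac{256k}\kappa,\frac{91\,\varepsilon\sqrt k}{GD}\Big\}.$$
From $1\le\Lambda\le\kappa/400^2$ and $\kappa\le(GD/\varepsilon)^2$, we get $k\ge1$, $\beta\le1/4$, and $4\beta T\le\Lambda$.

Choose counts as in (6), and anchor no block. In epoch $t$, give device $i$ copies of
$$\tfrac12\phi(\mathrm{dist}(x,C_i))+\tfrac12\phi([r-x_{t,0}]^+).$$
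These losses are non-negative, $G$-Lipschitz, and $H$-smooth. They all vanish at $\sum_tU_t\in\mathcal W$.

We use $\phi(\sigma)\ge\frac12\min\{h\sigma^2,G\sigma/2\}$ in two cases.

- If $x_{t,0}\le r/2$, then $F_t(x)\ge\frac\beta2\phi(r/2)\ge2\varepsilon$.
- If $x_{t,0}>r/2$, $x_{t,L}\le\zeta$, and $L_0\ge1$, then Lemma 3 gives
$$F_t(x)\ge\tfrac12\phi\Big(\frac{3r}{32L}\Big)\ge\tfrac12\phi\big(13\sqrt{\varepsilon/h}\big)>\varepsilon.$$

On the event of Lemma 4(a), an epoch that satisfies (1) is therefore a release with at least $L$ aggregations. As in Appendix F, $E[R]\ge k/2=\Omega(K_0)$ and $E[\tau]\ge kL/2=\Omega(\sqrt{\kappa K_0})$. □

### H. Proof of Theorem 4

**Upper Bound:** Epoch 1 is a *checkpoint*. After a checkpoint $s$, the next one is the first $t$ with $1-n_s/n_t>\varepsilon/(3GD)$. There are at most $1+3V$ checkpoints.

At a checkpoint $s$, use Algorithm 2 to compute $\hat x$ with $F_s(\hat x)\le\min F_s+\varepsilon/3$. As for a fallback with tolerance $\varepsilon/3$, this takes $O(1+\sqrt\kappa)$ aggregations. Set $\theta_s=F_s(\hat x)+\varepsilon$, and run Algorithm 1 with tolerance $\varepsilon/3$ on the checkpoints alone.

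The comparators meet these targets. Along the checkpoints, their parameter in (2) is at most $\min\{S,1+3V\}$. Theorem 1 now gives the stated costs.

At a checkpoint, the excess loss is at most $5\varepsilon/3$. Before the next checkpoint, the new samples have weight at most $\varepsilon/(3GD)$, and each varies by at most $GD$ over $\mathcal W$. So the excess loss stays at most $2\varepsilon$.

**Lower Bound (a):** Use the stream of Appendix F with $k=1$ and $T=\lfloor V/400\rfloor$. Again $\beta\le1/4$ and $4\beta T\le\Lambda$, and now $L_0\ge1$. Let $I_0$ be the stream with all blocks anchored, and $I_t$ the stream with all blocks except $t$ anchored.

By (7), the origin is $\varepsilon$-optimal in every epoch of $I_0$. By (7) and (8), $U_t$ is $\varepsilon$-optimal in every epoch of $I_t$. So all these streams are admissible with $S=1$.

On $I_t$ we have $\min F_t\le-4\varepsilon$. By (7) and Lemma 4(a), the event $E_t$ implies a failure in epoch $t$, except with probability $0.01$. Validity therefore gives $\Pr(E_t)\le1/3+0.01$ on $I_t$.

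By Lemma 4(b), $\Pr(E_t)\le1/2$ on $I_0$, for every $t$. Hence on $I_0$,
$$E[\tau]\ge TL/2=\Omega(V\sqrt\kappa).$$

**Lower Bound (b):** Use the stream of Appendix F unchanged. The condition on $\kappa$ gives $L_0\ge1$, so its comparators are $\varepsilon$-optimal by (8). Success in $\mathbb P'$ requires $F_t(w_t)\le-2\varepsilon$. The counting argument of Appendix F gives $E[R]\ge T/2=\Omega(K)$. □
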